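\documentclass[10pt,letterpaper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\title[Admissible Parameters under Drift-Diffusion Coupling]
{Particle Swarm Optimization under Drift-Diffusion Coupling:\\
A Short Proof that Admissible Parameters Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In particle swarm optimization (PSO), one coefficient sets both the strength of an attraction and the strength of the accompanying noise. Consensus-based optimization (CBO) treats the two separately. Hoffmann, Kim and Teegavarapu showed that the hypotheses of known convergence theorems for CBO, with and without memory, can still be met under the PSO coupling. We give a short proof of their existence theorems in full. For the model with memory, we restrict the two PSO coefficients to a ray along which the required signs can be read from the leading terms. No quadratic equation has to be solved. The argument applies to swarms started near any critical point of the objective. We also show that their sufficient condition on the memory parameters is necessary, with or without the coupling.
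\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Systems of interacting particles offer a way to minimize a cost function $J:\R^d\to\R$ without evaluating its derivatives. The particles explore at random and are drawn toward the good positions found so far. Two such methods are \emph{particle swarm optimization} (PSO) \cite{KE} and \emph{consensus-based optimization} (CBO) \cite{PTTM}. They are closely related, but CBO has separate parameters for drift and diffusion, while PSO ties them together. A theorem about CBO therefore says something about PSO only if its hypotheses are compatible with this tie.

Three lines of earlier work are relevant. The first concerns stability and parameter selection for the discrete PSO iteration \cite{CK,Tr}. The second is the mean-field theory of CBO, including the variance estimate of \cite{CCTT} and the global convergence result of \cite{FKR}. The third connects the two methods: \cite{GP} introduces a regularized continuous-time PSO model, \cite{CHQ} derives CBO as a zero-inertia limit, and \cite{HQR} proves convergence in the presence of memory for well-prepared parameters and data. More recently, \cite{BHK} treats a discrete-time model without memory and with a noise floor, and \cite{BDY} derives a continuous-time limit without momentum that leaves the best-position rules unsmoothed.

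Hoffmann, Kim and Teegavarapu \cite{HKT} asked whether the hypotheses of \cite{CCTT,HQR} survive the PSO coupling, and proved that they do. Their main result \cite[Theorems 4.1 and 4.2]{HKT} concerns the model with memory, where the PSO coefficients $c_1,c_2$ and the initial law must satisfy three conditions (H1)--(H3). Their proof, the only one we know of, solves (H1) and (H2) as quadratic inequalities in $c_2$. It then solves a third quadratic inequality in $c_1$ to control a discriminant, and expands the roots to show that the two intervals for $c_2$ overlap.

We replace all of this by the substitution
\[
c_2=\tfrac32Kc_1,\qquad c_1\to0^+,
\]
where $K$ is the constant through which the initial law enters (H1) and (H2). On this ray the unfavorable linear term of (H1) cancels, and the one singular term of (H2), a multiple of $c_2^2/c_1$, tends to zero. Each condition is then decided by its leading term. Testing a well-chosen coefficient also gives the first-order result \cite[Theorem 3.1]{HKT}.

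The idea of making the global attraction exceed the personal one by a factor of order $K$ is not new. It underlies the parameter selection of \cite[Remarks 3.2 and 3.4]{HQR} for the uncoupled model, and it is visible in the root expansions of \cite{HKT}. Our observation is that fixing this ratio and scaling down suffices, with the inertia and the memory parameters prescribed in advance. For (H3) we keep the thresholds and the family of initial laws of \cite{HKT}, and condense their five-step perturbation argument into one limit. No lemma of \cite{HKT} is used.

In Section~\ref{sec2}, we recall the models and the conditions to be verified. In Section~\ref{sec3}, we treat first-order CBO. In Section~\ref{sec4}, we prove the main result. Section~\ref{sec5} contains complements that the proof does not need, and Section~\ref{sec6} concludes.

\section{Methods}\label{sec2}

\subsection{Models}
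For $\alpha>0$ and a probability measure $\rho$ on $\R^d$, write
\[
m_\alpha(\rho):=\frac{\int x\,e^{-\alpha J(x)}\,d\rho(x)}{\int e^{-\alpha J(x)}\,d\rho(x)}.
\]
The first-order isotropic mean-field CBO model is
\begin{equation}\label{eq:cbo}
dX_t=-\lambda\,(X_t-m_\alpha(\rho_t))\,dt+\sigma\,|X_t-m_\alpha(\rho_t)|\,dB_t,
\qquad \rho_t=\mathrm{Law}(X_t).
\end{equation}
The mean-field model with memory \cite{GP,HQR} adds a velocity $V_t$ and a personal best $Y_t$:
\begin{equation}\label{eq:mem}
\begin{aligned}
dX_t&=V_t\,dt,\\
dY_t&=\kappa\,(X_t-Y_t)\big[1+\theta+\tanh\big(\beta(J(Y_t)-J(X_t))\big)\big]\,dt,\\
m\,dV_t&=-\gamma V_t\,dt+\lambda_1(Y_t-X_t)\,dt+\lambda_2(m_\alpha(\rho_{Y,t})-X_t)\,dt\\
&\quad+\sigma_1D(Y_t-X_t)\,dB^1_t+\sigma_2D(m_\alpha(\rho_{Y,t})-X_t)\,dB^2_t.
\end{aligned}
\end{equation}
Here $\rho_{Y,t}=\mathrm{Law}(Y_t)$, $D(x)=\mathrm{diag}(x_1,\dots,x_d)$, and $B^1,B^2$ are independent Brownian motions. Throughout, $m\in(0,1)$, $\gamma=1-m$ and $\kappa,\beta>0$. The \emph{PSO coupling} is
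\begin{equation}\label{eq:coupling}
\lambda_i=\frac{c_i}{2},\qquad \sigma_i=\frac{c_i}{2\sqrt3},\qquad c_i>0,\quad i=1,2.
\end{equation}
In \eqref{eq:cbo} it is imposed through $(\lambda,\sigma)=(\lambda_2,\sigma_2)$.

We now recall the decay statements of two convergence theorems, with their hypotheses as formulated in \cite[Section 2]{HKT}. They explain why these hypotheses matter, and play no part in verifying them.

\subsection{Convergence Guarantees for First Order CBO}
The assumptions on the objective are:
\begin{enumerate}
\item[(A1)] $\underline J:=\inf J>0$;
\item[(A2)] $J\in\mathcal C^2(\R^d)$ and $\|\nabla^2J\|_\infty\le c_J$.
\end{enumerate}
Let $V(\rho_t):=\frac12\E|X_t-\E X_t|^2$ and $b_0:=\int e^{-\alpha J}\,d\rho_0>0$.

\begin{theorem}[{\cite[Theorem 4.1]{CCTT}}]\label{thm:cctt}
Assume \textup{(A1)--(A2)}, let $\rho_t$ solve \eqref{eq:cbo}, and suppose that
\begin{equation}\label{eq:star}
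2\alpha c_Je^{-2\alpha\underline J}(d\sigma^2+2\lambda)<\frac34,
\qquad
V(\rho_0)\le2\lambda b_0^2-2d\sigma^2b_0e^{-\alpha\underline J}.
\end{equation}
Then $V(\rho_t)\le V(\rho_0)e^{-qt}$ with $q=2(\lambda-d\sigma^2e^{-\alpha\underline J}/b_0)$, and $\E X_t$ and $m_\alpha(\rho_t)$ have a common limit as $t\to\infty$.
\end{theorem}

\subsection{Convergence Guarantees for CBO with Memory}
Here the assumptions are:
\begin{enumerate}
\item[(B1)] $\inf J=0$;
\item[(B2)] $J\in\mathcal C^2(\R^d)$ and $\|\nabla^2J\|_\infty\le c_J$;
\item[(B3)] $|J(x)-J(x')|\le L_J(|x|+|x'|)|x-x'|$ for some $L_J$ and all $x,x'$;
\item[(B4)] $J$ is bounded, or $\liminf_{|x|\to\infty}J(x)/|x|^2>0$.
\end{enumerate}
The energy of \cite{HQR} is
\begin{equation}\label{eq:energy}
\begin{aligned}
\cH(t)&:=\Big(\frac{\gamma}{2m}\Big)^2|X_t-\E X_t|^2+\frac32|V_t|^2
+\frac12\Big(\frac{3\lambda_1}{m}+\frac{\gamma^2}{m^2}\Big)|X_t-Y_t|^2\\
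&\qquad+\frac{\gamma}{2m}\langle X_t-\E X_t,V_t\rangle+\frac\gamma m\langle X_t-Y_t,V_t\rangle .
\end{aligned}
\end{equation}
For an initial law $f_0=\mathrm{Law}(X_0,Y_0,V_0)$, abbreviate
\begin{equation}\label{eq:KQ}
K:=\frac{12}{\E[e^{-\alpha J(Y_0)}]}\ge12,
\qquad
Q:=\frac{9\lambda_2^2}{\gamma m}+\frac{3\sigma_2^2}{m^2}.
\end{equation}
The three conditions are
\begin{align}
\mu_1&:=\frac{\gamma(\lambda_1+2\lambda_2)}{4m^2}
-K\Big(Q+\frac{3\gamma\lambda_1}{4m^2}\Big)>0,\tag{H1}\\
\mu_2&:=\frac{\gamma(\lambda_1+\lambda_2)}{m^2}
+\kappa\theta\Big(\frac{3\lambda_1}{m}+\frac{\gamma^2}{m^2}\Big)
-\frac{8\kappa^2\gamma}{m}-\frac{\gamma\lambda_2^2}{2m^2\lambda_1}\notag\\
&\qquad-\frac{3\sigma_1^2}{2m^2}-Q-2K\Big(Q+\frac{3\gamma\lambda_1}{4m^2}\Big)>0,\tag{H2}\\
\mu_3&:=\frac{\kappa K}{12}\Big(\frac{\alpha m(C_J+2\alpha^2)}{\lambda_1\chi}
+\frac{24C_J^2}{\alpha\chi^3}\Big)\E[\cH(0)]
+\frac{\kappa K}{2\alpha\chi}\,\E|\nabla J(X_0)|^2<\frac3{32},\tag{H3}
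\end{align}
where
\[
\chi:=\frac25\cdot\frac{\min\{\gamma/(2m),\,\mu_1,\,\mu_2\}}
{(\gamma/(2m))^2+1+3\lambda_1/m+2(\gamma/m)^2}.
\]
The constant $C_J>0$ depends only on $J$, and our arguments hold whatever its value.

\begin{theorem}[{\cite[Theorem 3.3]{HQR}}]\label{thm:hqr}
Let $J$ satisfy \textup{(B1)--(B4)} and attain its infimum, let $0<\theta<2$, and let $f_0$ have finite fourth moments. If \textup{(H1)--(H3)} hold, then along \eqref{eq:mem} the energy $\E[\cH(t)]$ decays exponentially with rate $\chi$, and $\E X_t$ and $m_\alpha(\rho_{Y,t})$ have a common limit as $t\to\infty$.
\end{theorem}

\section{PSO Parameter Coupling in First Order CBO}\label{sec3}

We start with the model without memory. The following is \cite[Theorem 3.1]{HKT}.

\begin{theorem}\label{thm:first}
Assume \textup{(A1)--(A2)} and fix $\rho_0$. Call $c_2>0$ admissible if \eqref{eq:star} holds under the coupling \eqref{eq:coupling}, so that Theorem~\ref{thm:cctt} applies.
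\begin{enumerate}
\item[(i)] For each $\alpha>0$ there is $V_0^*=V_0^*(\alpha,c_J,d,\underline J,b_0)>0$ such that an admissible $c_2$ exists if $V(\rho_0)<V_0^*$.
\item[(ii)] If $V(\rho_0)<3/(2d)$, there is $\alpha^*>0$ such that an admissible $c_2$ exists for every $\alpha\in(0,\alpha^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A value $c_2=c$ is admissible exactly when
\[
p(c):=2\alpha c_Je^{-2\alpha\underline J}\Big(c+\frac{dc^2}{12}\Big)<\frac34,
\qquad
V(\rho_0)\le g(c):=b_0^2c-\frac d6\,b_0e^{-\alpha\underline J}c^2.
\]
For (i), let $V_0^*:=\sup\{g(c):c>0,\ p(c)<3/4\}$. This is positive, since $p(c)<3/4$ and $g(c)>0$ for small $c>0$. If $V(\rho_0)<V_0^*$, the definition of the supremum provides an admissible $c$.

For (ii), take $c=3/d$ and let $\alpha\to0^+$. Then $b_0\to1$ by bounded convergence, so $p(c)\to0$ and $g(c)\to3/(2d)>V(\rho_0)$.
\end{proof}

No $c_2$ is admissible when $V(\rho_0)>V_0^*$, so the threshold in (i) cannot be improved.

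\section{PSO Parameter Coupling in CBO with Memory}\label{sec4}

We now prove the main result, keeping the two stages of \cite[Theorems 4.1 and 4.2]{HKT}. In this section the coupling \eqref{eq:coupling} is in force, and $m\in(0,1)$, $\alpha>0$, $\kappa>0$ and $\theta$ are fixed with
\begin{equation}\label{eq:window}
\frac{8\kappa m}{\gamma}<\theta<2.
\end{equation}
The further hypothesis $\kappa<\gamma/(4m)$ listed in \cite{HKT} follows from \eqref{eq:window}.

\begin{theorem}[Fixed Initial Law]\label{thm:fixed}
Let $K\ge12$ be any constant.
\begin{enumerate}
\item[(a)] There is $\varepsilon=\varepsilon(m,\kappa,\theta,K)>0$ such that
\[
\mathcal I(c_1):=\{c_2>0:\mu_1>0\text{ and }\mu_2>0\}
\]
is open and non-empty for every $c_1\in(0,\varepsilon)$. In fact, it contains $\frac32Kc_1$.
\item[(b)] Let $c_2\in\mathcal I(c_1)$, so that $\chi>0$, and define the positive numbers
\[
\eta_1:=\frac{9}{16\kappa K}\Big(\frac{2\alpha m(C_J+2\alpha^2)}{c_1\chi}
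+\frac{24C_J^2}{\alpha\chi^3}\Big)^{-1},
\qquad
\eta_2:=\frac{3\alpha\chi}{32\kappa K}.
\]
Then \textup{(H1)--(H3)} hold for every initial law that has this value of $K$ and satisfies $\E[\cH(0)]<\eta_1$ and $\E|\nabla J(X_0)|^2<\eta_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c_2=\frac32Kc_1$, that is, $2\lambda_2=3K\lambda_1$, and let $c_1\to0^+$. Then $\lambda_1$, $\lambda_2$ and $\lambda_2^2/\lambda_1$ are constant multiples of $c_1$, while $\sigma_1^2$ and $Q$ are constant multiples of $c_1^2$. Hence
\begin{equation}\label{eq:ray}
\mu_1=\frac{\gamma\lambda_1}{4m^2}-KQ=\frac{\gamma c_1}{8m^2}+\cO(c_1^2),
\qquad
\mu_2=\frac{\kappa\gamma}{m^2}(\theta\gamma-8\kappa m)+\cO(c_1),
\end{equation}
with constants depending only on $m,\kappa,\theta,K$. Both leading terms are positive, the second by \eqref{eq:window}. So $\frac32Kc_1\in\mathcal I(c_1)$ for all small $c_1$. The set is open because $\mu_1$ and $\mu_2$ are continuous in $c_2$. This proves (a).

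For (b), substituting $\lambda_1=c_1/2$ in the definition of $\mu_3$ gives
\[
\mu_3=\frac3{64}\Big(\frac{\E[\cH(0)]}{\eta_1}+\frac{\E|\nabla J(X_0)|^2}{\eta_2}\Big)<\frac3{32}.
\qedhere
\]
\end{proof}

It remains to produce initial laws for which all three conditions hold together.

\begin{theorem}[Existence of Admissible Parameters and Data]\label{thm:family}
Let $J$ satisfy \textup{(B1)--(B2)}, let $\nabla J(x^*)=0$, and let $Z$ be a random vector in $\R^d$ with $\E|Z|^2<\infty$. Denote by $f_0^\delta$ the law of
\[
X_0=Y_0=x^*+\delta Z,\qquad V_0=0.
\]
Then there are $c_1,c_2,\delta_0>0$ such that $(c_1,c_2)$ and $f_0^\delta$ satisfy \textup{(H1)--(H3)} for every $\delta\in(0,\delta_0)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fixed}(a), fix $c_1,c_2$ such that $\mu_1,\mu_2>0$ when $K$ equals $K_0:=12e^{\alpha J(x^*)}$. Let $\delta\to0^+$. By bounded convergence, the constant $K$ of $f_0^\delta$ tends to $K_0$. The quantities $\mu_1,\mu_2,\chi$ depend on the initial law only through $K$, and do so continuously, so they have positive limits. Thus (H1) and (H2) hold for small $\delta$, and the coefficients of the two expectations in $\mu_3$ stay bounded. By \eqref{eq:energy}, and by (B2) with $\nabla J(x^*)=0$, these expectations satisfy
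\[
\E[\cH(0)]=\Big(\frac{\gamma}{2m}\Big)^2\delta^2\,\E|Z-\E Z|^2,
\qquad
\E|\nabla J(X_0)|^2\le c_J^2\delta^2\,\E|Z|^2.
\]
Hence $\mu_3\to0$, and (H3) also holds for small $\delta$.
\end{proof}

\begin{remark}\label{rem:critical}
Theorem 4.2 of \cite{HKT} is the case in which $J$ satisfies (B1)--(B4), $x^*$ is the global minimizer, and $Z$ is centered, non-degenerate and compactly supported. Theorem~\ref{thm:hqr} then applies to $f_0^\delta$. Since $x^*$ may equally be a saddle point or a local maximum, conditions (H1)--(H3) at a fixed $\alpha$ do not force the swarm to start near a minimizer.
\end{remark}

\section{Tradeoff and Gap Analysis}\label{sec5}

The existence proofs are complete. We add three observations on the size of the admissible set. The first two use that, under the coupling,
\begin{equation}\label{eq:Q}
Q=\frac{(1+8m)\,c_2^2}{4\gamma m^2}.
\end{equation}

\medskip\noindent
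\textbf{An explicit range ($\varepsilon$).}
In Theorem~\ref{thm:fixed}(a) one may take
\[
\varepsilon=\min\Big\{\frac{2\gamma^2}{9K^3(1+8m)},\ \frac{16\kappa(\theta\gamma-8\kappa m)}{9K^2}\Big\}.
\]
Indeed, let $c_1<\varepsilon$ and $c_2=\frac32Kc_1$. The first entry of the minimum gives $c_1<\gamma$ and, by \eqref{eq:Q}, $KQ<\gamma c_1/(8m^2)$. So $\mu_1>0$ by \eqref{eq:ray}. On the ray, $\mu_2$ is exactly
\[
\mu_2=\frac{\gamma}{m^2}\Big[\kappa(\theta\gamma-8\kappa m)-\frac{9K^2c_1}{16}\Big]
+\Big[\frac{\gamma c_1}{2m^2}-\frac{c_1^2}{8m^2}-(1+2K)Q\Big]
+\frac{3\kappa\theta c_1}{2m}.
\]
The first bracket is positive by the second entry of the minimum. The second bracket is positive because $c_1<\gamma$ and $(1+2K)Q\le3KQ<3\gamma c_1/(8m^2)$.

\medskip\noindent
\textbf{Inertia and annealing limits ($m$, $\alpha$).}
The collapse of the admissible set found in \cite[Section 5]{HKT} can also be seen without computing roots. Let $r:=\gamma^2/(2K(1+8m))$. By \eqref{eq:Q}, condition (H1) reads
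\[
(3K-1)c_1<2c_2-\frac{c_2^2}{r}=r-\frac{(c_2-r)^2}{r},
\]
which forces $c_1<r/(3K-1)$ and $c_2<2r$. Both bounds tend to zero as $m\to1$ or $K\to\infty$. For a fixed initial law with $J(Y_0)>0$ almost surely, bounded convergence gives $K\to\infty$ as $\alpha\to\infty$.

\medskip\noindent
\textbf{Memory parameters ($\kappa$, $\theta$).}
In \cite{HKT}, the bound $\theta>8\kappa m/\gamma$ is obtained as a sufficient condition, and non-existence is shown only at $\theta=0$. Once (H1) and (H2) are imposed together, the bound is necessary, even without the coupling.

\begin{proposition}\label{prop:sharp}
Let $m\in(0,1)$, $\kappa>0$, $0\le\theta<2$ and $K\ge12$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\theta>8\kappa m/\gamma$;
\item[(ii)] \textup{(H1)--(H2)} hold for some $c_1,c_2>0$ under the coupling \eqref{eq:coupling};
\item[(iii)] \textup{(H1)--(H2)} hold for some $\lambda_1,\lambda_2>0$ and $\sigma_1,\sigma_2\ge0$.
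\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:fixed}(a) shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). Since $Q\ge9\lambda_2^2/(\gamma m)$, condition (H1) gives
\[
(3K-1)\lambda_1+\frac{36Km}{\gamma^2}\lambda_2^2<2\lambda_2.
\]
Hence $\lambda_1<\lambda_2<\gamma^2/(18Km)$, and in particular $3m\lambda_1<\gamma^2$. In (H2), drop the terms containing $Q$ or $\sigma_1$ and use $\lambda_2-\lambda_2^2/(2\lambda_1)\le\lambda_1/2$, as is done for $\theta=0$ in \cite[Proposition 4.1]{HKT}. This yields
\[
0<m^2\mu_2\le\kappa\gamma(\theta\gamma-8\kappa m)
+3\lambda_1\Big(\kappa\theta m-\frac{K-1}{2}\,\gamma\Big).
\]
Suppose that (i) fails. Then the last term must be positive, so $\kappa\theta m>\gamma$. As $\theta<2$, we get $4\kappa m>2\gamma>\theta\gamma$. But $3m\lambda_1<\gamma^2$ bounds the last term by $\kappa\theta\gamma^2$, and therefore
\[
0<m^2\mu_2\le2\kappa\gamma(\theta\gamma-4\kappa m)<0,
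\]
a contradiction.
\end{proof}

\section{Conclusion}\label{sec6}

The existence theorems of \cite{HKT} come down to a comparison of orders. Under the PSO coupling, the useful part of the drift is linear in the coefficients and the cost of the noise is quadratic, so small coefficients in the right ratio are admissible. By Proposition~\ref{prop:sharp}, for $\theta<2$ the coupling does not change the set of $(m,\kappa,\theta,K)$ for which (H1)--(H2) can be met.

The limitations identified in \cite{HKT} remain. The initial laws constructed are concentrated near a point, the guarantee concerns the regularized mean-field model, and the admissible coefficients vanish in the limits that lead to classical PSO. Reaching that algorithm will require conditions other than (H1)--(H3).

\end{document}
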